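# Waiting for Silence: Tight Bounds for Neural Synchronizers with Fixed Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of simulating a synchronous network of $n$ threshold gates, on a static input, when each edge has an unknown but fixed latency in $\{1,\dots,L\}$ and self-loops have latency $1$. Hitron and Parter [ESA'19] gave a synchronizer with $O(n+L\log L)$ neurons that spends $O(L^4)$ rounds on each simulated round. They proved that $\Omega(\log L)$ additional neurons are needed, and asked for tight bounds.

We determine both the size and the time. In the worst case, a deterministic synchronizer needs $\Omega(n+L)$ neurons, and a single NOT gate already needs exactly $L-1$ auxiliary neurons. Whatever its size, the synchronizer also needs $\Omega(L^2+TL)$ rounds to simulate $T$ rounds. One construction meets both bounds. It races copies of the network against each other, and then uses the slow copies as a clock for a fast one. Its phases have unequal lengths. If all phases must be equally long, the optimal length is $\Theta(L^2)$.

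Finally, we allow the synchronizer to use random spiking neurons and to fail with probability $\delta$ over the whole infinite execution. Then $O(n+\log 1/\delta)$ neurons and $O(TL)$ rounds suffice. If the first phase may last $R\ge c_0L^2$ rounds, for a constant $c_0$, the optimal size is $\Theta\big(n+\min\{L,\log(1/\delta)/\log R\}\big)$.

## 1 Introduction

A neuron that has received no spike cannot tell whether its neighbor is silent or the synapse is slow. To find out, the network has to wait. It has to measure the waiting time with other synapses, whose latencies are also unknown.

Hitron and Parter [HP19] formalized this difficulty as a neural version of the synchronizer problem of distributed computing [AP90].

> Given a network $\mathcal N_{\sf sync}$ with $n$ neurons and a bound $L$, design a network $\mathcal N_{\sf async}$ that simulates each round of $\mathcal N_{\sf sync}$ by a *phase* of rounds, for every fixed assignment of latencies in $\{1,\dots,L\}$ to its edges.

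Their solution is built from compressed timers, which count to $t$ with $O(\log t)$ neurons in the synchronous setting. Their lower bound of $\Omega(\log L)$ left open the possibility that the synchronizer itself could be compressed in the same way. We show that it cannot.

| | Neurons | Rounds for $T$ phases |
|---|---|---|
| Upper bound of [HP19] | $O(n+L\log L)$ | $O(TL^4)$ |
| Lower bound of [HP19] | $\Omega(n+\log L)$ | |
| Deterministic, equal phases | $\Theta(n+L)$ | $\Theta(TL^2)$ |
| Deterministic, arbitrary phases | $\Theta(n+L)$ | $\Theta(L^2+TL)$ |
| Randomized, error $\delta$ | $O(n+\log 1/\delta)$ | $O(TL)$ |

We measure time in rounds. The *time overhead* of [HP19] is the phase length divided by $L$. Throughout, the simulated network is deterministic, its input is static, and self-loops have latency $1$.

### 1.1 The Cost of Deterministic Synchronization

A network with input $x$ and output $y$ *computes NOT* if, for all admissible latencies, $y$ fires at some time when $x$ is idle and never fires when $x$ is firing.

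**Theorem 1 (Size Lower Bound).** *For $L\ge2$, the smallest deterministic network that computes NOT has exactly $L-1$ auxiliary neurons. Hence every deterministic synchronizer uses $\Omega(n+L)$ neurons in the worst case.*

The time lower bound is more delicate. One would like to multiply all latencies by $m$ and conclude that the execution slows down by a factor of $m$. However, the adversary cannot slow down self-loops. An inhibitory self-loop gives an oscillator of period exactly two, and an initial spike gives a signal of width exactly one. A network might use these as rulers to measure its own edges. We show that a suitable choice of the *parities* of the latencies makes both rulers useless.

**Theorem 2 (Time Lower Bound).** *There is a network $\mathcal N^*$ with five neurons such that, for every $L\geq 7$ and every deterministic synchronizer of any size, the following holds for some input and some latency function. For every $T\ge1$, the first $T$ phases of the simulation of $\mathcal N^*$ take $\Omega(L^2+TL)$ rounds.*

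Both lower bounds can be met at once.

**Theorem 3 (Optimal Synchronizers).** *There are deterministic synchronizers with $O(n+L)$ neurons in which, respectively,*

1. *all phases have the same length, which is $O(L^2)$;*
2. *the first phase takes $O(L^2)$ rounds and every later phase takes $O(L)$ rounds.*

Part (1) reduces the time overhead from $O(L^3)$ to the optimal $O(L)$ under the definition of [HP19]. Part (2) makes it constant after the first phase. For this we need a clock that is slower than the edges it controls, yet has period $O(L)$. We take a constant number of copies of the simulating circuit and hold a tournament among them. A copy that wins many races performs the computation, and copies that it defeated are wired into a ring oscillator. The hidden constants are very large, and we have not tried to reduce them.

### 1.2 Synchronizers with Spiking Neurons

The construction of Theorem 3(2) depends on $L$ only through a constant number of waiting periods at the start. These can be produced by random neurons. After that, the network never needs randomness again.

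**Theorem 4 (Randomized Synchronizers).** *There is a constant $c_0$ such that the following holds for $L\ge2$, $\delta\in(0,1/2]$ and $R\ge c_0L$. Consider synchronizers that, with probability at least $1-\delta$, simulate the entire infinite execution and finish the first phase by round $R$.*

1. *There is one with $O\big(n+\frac{\log(1/\delta)}{\log(R/L)}\big)$ neurons. When it succeeds, every later phase takes $O(L)$ rounds.*
2. *Each of them uses $\Omega\big(n+\min\{L,\frac{\log(1/\delta)}{\log R}\}\big)$ neurons in the worst case.*

*The lower bound is tight for all $R\ge c_0L^2$.*

For constant $\delta$ and $R=c_0L$, randomness removes both the $L$ term from the size and the $L^2$ term from the time. On the other hand, the $\log\log(1/\delta)$ size achieved by the synchronous timers of [HP19] is not attainable here with $R={\rm poly}(L)$.

**Comparison with Time-Varying Latencies.** The closest work besides [HP19] is by Hitron, Parter and Perri [HPP20]. Their adversary may change the latency of an edge from round to round. In that model they prove a size bound of $\Omega(L)$ and a tight time bound of $\Theta(L^3)$ for NOT. They also build synchronizers with overhead polynomial in $L$ and in the maximum in-degree.

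Lower bounds against that stronger adversary do not imply lower bounds for fixed latencies, and the cubic time bound is in fact false here. Theorem 1 extends their size bound to the weaker adversary. Its short proof shares their idea of stalling inhibition while hurrying excitation. Our main contributions are Theorem 2 and the self-calibrating construction behind Theorems 3(2) and 4(1).

**Additional Related Work.** Maass [Maa96] synchronizes spiking networks whose delays are chosen by the designer. Circuits that must tolerate unbounded, varying delays are known to be very weak [Mar90, MM17].

We use several standard devices from circuit design: dual-rail encoding, C-elements, completion detection and matched delays (see [SF01]), as well as three-phase clocking [Got59]. The three-valued signals of Section 2.2 resemble ternary simulation [Eic65], although our middle value denotes an oscillation of known parity.

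### 1.3 Preliminaries

**Networks.** We use the model of [HP19]. A network has weights $w(u,v)$, biases $b(v)\ge0$ and an initial state. Each neuron is *excitatory* (no negative outgoing weight) or *inhibitory* (no positive outgoing weight).

We write $u^\tau=1$ if $u$ fires in round $\tau$, and set $u^\tau=0$ for $\tau<0$. Input neurons have no incoming edges. Each of them fires in all rounds $\tau\ge0$ or in none.

**Dynamics.** A latency function $\ell$ is *admissible* if its values lie in $\{1,\dots,L\}$ and $\ell(v,v)=1$ for all $v$. For $\tau\ge1$, a non-input neuron $v$ has potential
$$\operatorname{pot}(v,\tau)=\sum_u w(u,v)\,u^{\tau-\ell(u,v)}-b(v).$$
A *threshold gate* fires iff its potential is non-negative. A *spiking neuron* fires with probability $1/(1+e^{-\operatorname{pot}(v,\tau)})$, independently given the past. A network is *deterministic* if all its non-input neurons are threshold gates. The synchronous execution is the one with $\ell\equiv1$.

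**Definition 1 (Synchronizer).** Let $\mathcal N_{\sf async}$ contain the neurons of $\mathcal N_{\sf sync}$, with the same inputs and initial states. An execution of $\mathcal N_{\sf async}$ is *similar* to that of $\mathcal N_{\sf sync}$ if there are rounds $0=t_0<t_1<\cdots$ such that, for every non-input neuron $v$ of $\mathcal N_{\sf sync}$ and every $p\ge1$,
$$v\text{ fires in round }p\text{ of }\mathcal N_{\sf sync}\iff v\text{ fires during the phase }(t_{p-1},t_p]\text{ of }\mathcal N_{\sf async}.$$
A synchronizer maps $(\mathcal N_{\sf sync},L)$ to a network whose execution is similar for every input and every admissible $\ell$. For a randomized synchronizer this must hold with probability at least $1-\delta$, for each input and each $\ell$.

In [HP19] the phases have equal length, and each neuron ends a phase when it receives a spike from a pulse generator. Our lower bounds examine the phases of only one neuron, so they hold under that definition too. The construction of Theorem 3(1) satisfies both definitions.

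## 2 Lower Bounds for Deterministic Synchronizers

The network $\mathcal N^*$ has an input $x$, an output $y$, and a directed 3-cycle that carries one spike. The spike starts at a neuron $a$, and $y$ computes $a\wedge\neg x$. If $x$ is idle, then $y$ fires exactly in the rounds $p\equiv1\pmod 3$. Otherwise $y$ never fires. Thus any simulation of $\mathcal N^*$ computes NOT.

### 2.1 Warm Up: A Lower Bound of $\Omega(L)$ Neurons

**Lemma 1 (Compression).** *Consider a deterministic network with $N<L$ non-input neurons. Suppose that $y$ fires in some execution in which all inputs are idle. Then there is an admissible latency function under which $y$ fires by round $N$, whatever the inputs are.*

*Proof.* To each neuron $v$ that fires in the given execution we assign a set of parents $P(v)$ and a depth $h(v)$.

- If $v^0=1$, then $P(v)=\emptyset$ and $h(v)=0$.
- Otherwise, if $b(v)=0$, then $P(v)=\emptyset$ and $h(v)=1$.
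- Otherwise, $P(v)$ is the nonempty set of neurons whose spikes arrive at $v$ in the round of its first spike, and $h(v)=1+\max_{u\in P(v)}h(u)$.

Parents fire for the first time strictly before their children. So the depths are well defined and at most $N$.

Set $\ell(u,v)=h(v)-h(u)$ for $u\in P(v)$. Give latency $L$ to all other edges, except self-loops. These slow edges include all edges out of the inputs, and they deliver nothing by round $N$.

We show by induction on the depth that $v$ now fires for the first time in round $h(v)$. The first two cases are immediate. In the third case, the first spikes of all parents arrive exactly in round $h(v)$. Before that round $v$ receives nothing and stays idle. In that round it has the same potential as at its original first spike, so it fires. ∎

**Proof of Theorem 1.** A network with at most $L-2$ auxiliary neurons has $N<L$. If it computed NOT, Lemma 1 would make $y$ fire while $x$ is firing, a contradiction.

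For the upper bound, take a chain of $L-1$ initially idle neurons. The first has bias $0$, and each of the others copies its predecessor. Give $y$ bias $1$, weight $1$ from the end of the chain and weight $-1$ from $x$. Excitation eventually reaches $y$, but not before round $L$. If $x$ is firing, it cancels this excitation in every round from $L$ on.

For synchronizers, pad $\mathcal N^*$ with isolated neurons. Its simulation has at least $\max\{n,L\}$ neurons. ∎

### 2.2 A Lower Bound of $\Omega(L^2+TL)$ Rounds

Fix a deterministic network and an input. We regard a firing input as a gate with bias $0$ and initial state $1$, and an idle input as a gate with bias $1$ and initial state $0$.

Let $\varphi(v)=1-v^0$. For odd $m\ge3$ and $u\ne v$, define
$$\ell_m(u,v)=\varphi(v)-\varphi(u)+\begin{cases}2m&\text{if }w(u,v)>0,\\ m&\text{if }w(u,v)<0.\end{cases}$$
This function is admissible when $2m+1\le L$. For $j\ge0$, *block $j$* of $v$ consists of the $m$ rounds starting at $jm+\varphi(v)$.

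**Lemma 2 (Stretching).** *For every neuron $v$ and every $j\geq 0$:*

1. *whether $v$ fires in block $j$ under $\ell_m$ does not depend on the odd number $m\ge3$;*
2. *in the last $m-1$ rounds of the block, the state of $v$ is constant or alternating.*

*Proof.* Put $\tilde v^\tau=v^{\tau+\varphi(v)}$. These shifted signals vanish for $\tau<0$. For $\tau\ge0$ they follow the usual dynamics, with latency $2m$ on positive edges, $m$ on negative edges and $1$ on self-loops. The only exception is that $\tilde v^0=1$ is imposed when $v^0=1$.

If $v$ receives total weight $s$ from the *other* neurons, its behavior is determined by
$$f_v(s)=\mathbf 1[s\ge b(v)]+\mathbf 1[s+w(v,v)\ge b(v)].$$
This function is non-decreasing in $s$. The neuron is idle if $f_v(s)=0$ and fires if $f_v(s)=2$. If $f_v(s)=1$, it keeps its previous state when $w(v,v)>0$, and flips it when $w(v,v)<0$.

We define an auxiliary process with *levels* $\sigma_v(\tau)\in\{0,\frac12,1\}$ and *pairs* $(A_v(\tau),B_v(\tau))$. Level $\frac12$ will mean that $\tilde v$ fires iff the time is even. For $\tau<0$ all levels are $0$ and all pairs are $(0,0)$. For $\tau\ge0$, summing over $u\neq v$, let
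$$I^+_v(\tau)=\sum_{w(u,v)>0}w(u,v)\lceil\sigma_u(\tau-2m)\rceil+\sum_{w(u,v)<0}w(u,v)\lfloor\sigma_u(\tau-m)\rfloor.$$
Let $I^-_v(\tau)$ be the same expression with floors and ceilings exchanged. Set $A_v=f_v(I^+_v)$ and $B_v=f_v(I^-_v)$, except that $A_v(0)=2$ when $v^0=1$. Then $A_v\ge B_v$, and we define $\sigma_v(\tau)$ by the table below.

| Pair at time $\tau$ | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(2,1)$ | $(2,2)$ | $(1,1)$ |
|---|---|---|---|---|---|---|
| $w(v,v)\ge0$ | $0$ | $0$ | $\frac12$ | $1$ | $1$ | $\sigma_v(\tau-1)$ |
| $w(v,v)<0$ | $0$ | $\frac12$ | $\frac12$ | $\frac12$ | $1$ | $\frac12$ |

**Claim 1.** *From time $\tau-1$ to time $\tau$, none of $A_v,B_v,\sigma_v$ decreases if $\tau$ is even, and none increases if $\tau$ is odd. If $w(v,v)\ge0$, then level $\frac12$ occurs only with the pair $(2,0)$.*

We use induction on $\tau$. The case $\tau\le0$ is clear. Let $\tau>0$ be even. Then $\tau-2m$ is even and $\tau-m$ is odd. So the levels read through positive edges do not decrease, and those read through negative edges do not increase. Hence $A_v$ and $B_v$ do not decrease. Odd $\tau$ is symmetric. The exceptional value $A_v(0)=2$ is maximal, so it causes no increase at $\tau=1$.

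It remains to consider the level. The second row of the table is monotone in the pair, and so is the first row outside $(1,1)$. In the first row, arriving or staying at $(1,1)$ keeps the level. Leaving $(1,1)$ upwards gives level $1$, and leaving it downwards gives level $0$. This proves the first statement. The pairs $(2,0)$ and $(1,1)$ are incomparable, so they never occur consecutively. This proves the second.

**Claim 2.** *$\tilde v^\tau=\lceil\sigma_v(\tau)\rceil$ for even $\tau$, and $\tilde v^\tau=\lfloor\sigma_v(\tau)\rfloor$ for odd $\tau$.*

Again we use induction. Let $\tau\ge0$ be even. The weight that $v$ receives from other neurons is $I^+_v(\tau)$, so its behavior is given by $A_v(\tau)$. If $A_v(\tau)\in\{0,2\}$, the table gives the claim. If $A_v(\tau)=1$, we apply Claim 1 in three cases.

- The self-loop is negative. The level is $\frac12$, so the previous level was at most $\frac12$. Thus $\tilde v^{\tau-1}=0$, and the neuron flips to $1$.
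- The self-loop is positive and the pair is $(1,0)$. The level is $0$, so the previous level was $0$. The neuron stays idle.
- The self-loop is positive and the pair is $(1,1)$. The level is an integer and is unchanged. The neuron keeps its state.

For odd $\tau$ the behavior is given by $B_v(\tau)$, and again only the value $1$ needs an argument.

- The self-loop is negative. The level is $\frac12$, so the previous level was at least $\frac12$. Thus $\tilde v^{\tau-1}=1$, and the neuron flips to $0$.
- The self-loop is positive and the pair is $(2,1)$. The level is $1$, so the previous level was $1$. The neuron keeps firing.
- The self-loop is positive and the pair is $(1,1)$. This case is as before.

**Claim 3.** *There are values $\alpha_v(j),\beta_v(j)$, independent of $m$, such that $\sigma_v(jm)=\alpha_v(j)$ and $\sigma_v(jm+r)=\beta_v(j)$ for $1\le r<m$.*

We use induction on $j$. The pair at time $jm$ is determined by the values $\alpha_u(j-1)$ and $\alpha_u(j-2)$, together with the initial state if $j=0$. The pairs at times $jm+1,\dots,jm+m-1$ are all equal, and are determined by the values $\beta_u(j-1)$ and $\beta_u(j-2)$. A level depends only on the current pair and the previous level, and repeating a pair does not change it. The claim follows.

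Part (2) of the lemma follows from Claims 2 and 3. For part (1), note that $jm\equiv j\pmod2$, and that the other $m-1\ge2$ times in the block include both parities. So $v$ fires in block $j$ iff $\beta_v(j)>0$, or $\alpha_v(j)=1$, or $\alpha_v(j)=\frac12$ and $j$ is even. ∎

**Proof of Theorem 2.** Consider a simulation of $\mathcal N^*$ with $x$ idle. Under $\ell_3$, the output $y$ does not fire before round $L$. Otherwise, after raising the latencies out of $x$ to $L$, the same spike would also occur with $x$ firing. Hence the first spike of $y$ lies in a block $j\ge L/3-1$.

Let $m\ge L/2-2$ be the largest odd number with $2m+1\le L$, and use $\ell_m$. By Lemma 2(1), $y$ does not fire before round $jm$. Since $y$ fires in phase $1$, we get $t_1\ge jm=\Omega(L^2)$.

Next, $y$ fires in phase $3i+1$ and is idle in phases $3i+2$ and $3i+3$. So these three phases contain three consecutive rounds in which $y$ has states $1,0,0$. By Lemma 2(2), one of these rounds is the first round of a block. The triples for different $i$ are disjoint, and none begins before round $jm$. Therefore
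$$t_T\ge jm+\max\{0,\lfloor T/3\rfloor-1\}\cdot m=\Omega(L^2+TL).\qquad∎$$

The two lemmas also apply to timers, if we treat the trigger as a gate that fires only in round $0$.

**Corollary 1 (Asynchronous Timers).** *Let $L\ge7$. Suppose that in a deterministic network, for all admissible latencies, a single trigger spike in round $0$ makes $y$ fire, but not before round $t$. Then the network has at least $\min\{t,L\}$ neurons. Moreover, for some admissible latencies $y$ does not fire before round $(t/3-1)(L/2-2)$.*

Thus the worst-case waiting time $\Theta(Lt)$ of the asynchronous timer in [HP19] is optimal.

## 3 Deterministic Constructions of Synchronizers

We begin with two conventions.

**Signs.** We allow a neuron to have outgoing edges of both signs, provided its self-loop is non-negative. To return to the model, make the neuron excitatory and route its negative edges through an inhibitory copy. This at most doubles the size and the latencies, so it suffices to apply the construction with $2L$ in place of $L$. An inhibitory input is first turned into an excitatory signal by two negations. That signal is correct from round $2L$ on, well before we read it.

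**Changing Biases.** We call $s_1,\dots,s_q$ *wake-up neurons* if $s_i$ fires exactly in the rounds $\tau\ge\omega_i$, where $\omega_0=0$ and $\omega_i-\omega_{i-1}\ge100L$.

An edge from $s_i$ of weight $\beta-\beta'$ changes the effective bias of its target from $\beta$ to $\beta'$. So we may describe a construction as a sequence of $q$ *steps*, each assigning new real biases. In step $i$ each neuron switches to its new bias once, at some time in $(\omega_i,\omega_i+2L]$.

A neuron is *muted* if its bias is so large that it cannot fire, and *forced* if its bias is so small that it always fires. Unless stated otherwise, neurons controlled by steps are initially idle and muted. Their actual biases are therefore non-negative.

A step may also depend on the states of $O(1)$ neurons that are constant from round $\omega_i-L$ on. For each possible vector of these states, add a gate that fires iff $s_i$ fires and the vector is present. That gate then changes the biases in place of $s_i$.

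### 3.1 Warm Up: Equal Phases of $O(L^2)$ Rounds

**Literals.** Each neuron $v$ of $\mathcal N_{\sf sync}$ has two *literals*, $v$ and its complement $\bar v$. Let $U$ be the set of literals of the $n'$ non-input neurons. Write $u[p]$ for the value of $u$ in synchronous round $p$.

Threshold functions and their complements have integer representations, and a negative weight can be moved to the opposite literal. Hence, for $u\in U$,
$$u[p]=1\iff\sum_{u'\in U}a(u',u)\,u'[p-1]+I(u)\ge\theta(u).\tag{1}$$
Here the $a(u',u)$ are non-negative integers, $I(u)$ is a non-negative integer combination of input literals, and $\theta(u)$ is an integer. We may assume that $a(u,u)\ge1$: double both sides and then add $1$ to $a(u,u)$.

**The Unit.** A *unit* is the following module of $O(n)$ neurons. Layer indices are taken modulo $3$.

- There are three layers $\{u_g:u\in U\}$, for $g=1,2,3$. There is also one *reader* for each input literal, which copies or negates the input when it is unmuted.
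- Layer $1$ receives edges from layer $3$ and from the readers, with the weights in (1). Layers $2$ and $3$ copy: $u_g$ has an edge of weight $1$ from $u_{g-1}$, and for these neurons we set $\theta=1$ and $I=0$.
- Let $S\ge1$ be the total weight that a neuron receives from the preceding layer. The neuron has a self-loop of weight $S-\frac12$.
- A *clock neuron* $k_g$ has an edge of weight $W$ to every neuron of layer $g$. We choose $W>2S+I+|\theta|$ for all neurons and all inputs.

The edges between layers and the edges from clocks to layers are *critical*. Let $D\le L$ be their largest latency.

In *computing mode* the readers are unmuted and each layer neuron has bias $W+\theta-\frac12$. Such a neuron fires only while it receives its clock. It starts firing if, in addition, the arriving literals have weight at least $\theta$. In that case $S+I\ge\theta$, so the self-loop keeps it firing until the clock signal ends.

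The unit is *loaded* if the following has held for $L$ rounds. It is in computing mode with correct readers, the clocks are $(k_1,k_2,k_3)=(0,0,1)$, layers $1$ and $2$ are idle, and each $u_3$ has state $u[0]$.

The *schedule* is the cyclic sequence of clock events
$$k_1\uparrow,\quad k_3\downarrow,\quad k_2\uparrow,\quad k_1\downarrow,\quad k_3\uparrow,\quad k_2\downarrow,$$
where $\uparrow$ and $\downarrow$ mean that the neuron starts or stops firing. If the events occur in rounds $r_1<r_2<\cdots$, then *pulse $j$* is the firing of $k_j$ during $[r_{2j-1},r_{2j+2})$. Pulse $0$ is the initial firing of $k_3$, which ends at $r_2$. We allow finite prefixes of the schedule, with the remaining $r_i$ set to $\infty$.

**Lemma 3 (Computing).** *Suppose that the clocks of a loaded unit follow the schedule, with consecutive events at least $D$ rounds apart. Then, throughout the interval in which $u_j$ receives pulse $j$, its state is $u[\lceil j/3\rceil]$. Outside such intervals it is idle.*

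*Proof.* The last statement holds because the clock is absent. For the first we use induction on $j$.

During pulse $0$, the true literals of layer $3$ are held by their self-loops. The false ones receive nothing from layer $2$, since pulse $2$ starts at $r_3\ge r_2+D$.

For $j\ge1$, the neuron $u_j$ receives pulse $j$ during
$$J=[r_{2j-1}+\lambda,\ r_{2j+2}+\lambda),\qquad\text{where }\lambda=\ell(k_j,u_j)\le D.$$
It is idle just before $J$. Spikes that the preceding layer emits under pulse $j-4$, if there is one, arrive before $r_{2j-6}+2D\le r_{2j-1}$. Those emitted under pulse $j+2$ arrive after $r_{2j+3}\ge r_{2j+2}+D$. So during $J$, the neuron hears from the preceding layer only the true literals of pulse $j-1$. The weights are non-negative, so if its correct value is $0$ it stays idle.

Each true in-neighbor is heard throughout $[r_{2j-3}+\lambda',r_{2j}+\lambda')$ for some $2\le\lambda'\le2D$. This interval contains the first round of $J$, because
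$$r_{2j-3}+2D\le r_{2j-1}<r_{2j-1}+\lambda\le r_{2j}.$$
For $j=1$, the loading assumption replaces the first inequality. So if the correct value is $1$, the neuron fires in the first round of $J$, and it continues to the end of $J$. ∎

**Proof of Theorem 3(1).** Take one unit and a directed cycle $c_0,\dots,c_{909L-1}$ of copying neurons. Only $c_0$ fires initially on this cycle. Its spike circulates with a fixed period $P\le909L^2$, and $c_0$ serves as the pulse generator. For $1\le i\le8$, call $c_{101iL}$ *tap $i$*.

Taps $1$ and $2$ turn on two wake-up neurons, which stay on through self-loops. Step $1$ unmutes the readers and forces those $u_3$ with $u[0]=1$. Step $2$ puts the unit in computing mode.

The clocks have bias $1$ and self-loops of weight $1$, and their initial states are $(0,0,1)$. Taps $3,\dots,8$ cause the six events of the schedule, through edges of weight $+1$ for $\uparrow$ and $-1$ for $\downarrow$. Finally, each original non-input neuron $v$ copies $v_1$.

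The unit is loaded before the first event, and events are at least $100L$ rounds apart. By Lemma 3, $v$ fires during the $p$-th revolution iff $v[p]=1$. These spikes occur between $k_1\uparrow$ and $2L$ rounds after $k_1\downarrow$, so they are more than $L$ rounds away from every spike of $c_0$. We may therefore take $t_p=pP$, or let each neuron end its phase when it hears $c_0$. ∎

### 3.2 Improved Construction with Phases of $O(L)$ Rounds

**Lemma 4 (Self-Calibration).** *There is an absolute constant $q$ with the following property. Given $q$ wake-up neurons, $O(n)$ further threshold gates produce a similar execution with $t_1\le\omega_q+O(L)$ and $t_p-t_{p-1}=O(L)$ for all $p\ge2$. These gates and their weights do not depend on $L$.*

**The Challenge.** Lemma 3 needs delays of at least $D$, where $D$ is unknown. A single fixed path with much fewer than $L$ edges may be too fast, and a path with $L$ edges may take $L^2$ rounds. We will instead use the critical edges of *other* units as delays. This raises two difficulties. First, a unit must be able to expose its slowest edges again and again. Second, any comparison of two units is distorted by the edges that carry out the comparison. We handle the second difficulty by making those very edges part of the delay.

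**Using a Unit as a Delay.** Add three neurons $o_1,o_2,o_3$ to each unit, muted in computing mode. The neuron $o_g$ has an edge of weight $1$ from every neuron of layer $g+1$. It also has a self-loop of weight $S-\frac12$, where $S=|U|$.

In *probing mode $g$*, layer $g$ has bias $W$. The neurons of layer $g+1$ and $o_g$ have bias equal to their own value of $S$. All other neurons of the unit, except $k_g$, are muted.

In this mode layer $g$ copies $k_g$. Each neuron with bias $S$ acts as a *C-element*: it turns on when all inputs from its preceding layer are on, turns off when all of them are off, and otherwise keeps its state.

Let $d(g)\le3L$ be the largest total latency of a path $k_g\to u_g\to u'_{g+1}\to o_g$. Since $a(u,u)\geq 1$, every critical edge lies on such a path for some $g$. Hence
$$D\le\max\{d(1),d(2),d(3)\}.\tag{2}$$

**Claim 4.** *Suppose that a unit is in probing mode $g$ from round $\rho_0-L$ on. Suppose that after $\rho_0$ the state of $k_g$ changes only in rounds $\rho_1<\rho_2<\cdots$, where $\rho_{i+1}-\rho_i\ge d(g)$ for all $i\ge0$. Then $o_g^\tau=k_g^{\tau-d(g)}$ for all $\tau\ge\rho_0+d(g)$.*

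*Proof.* For a neuron $z$ on the paths above, let $d_z$ be the largest latency from $k_g$ to $z$ along them. We show layer by layer that $z^\tau=k_g^{\tau-d_z}$ for $\tau\ge\rho_0+d_z$. This is clear for layer $g$.

The inputs of a later neuron $z$ are copies of $k_g$, delayed by amounts in $[1,d_z]$. In round $\rho_i+d_z$ they all equal $k_g^{\rho_i}$, so $z$ takes this value. The input with delay exactly $d_z$ keeps this value until round $\rho_{i+1}+d_z-1$, and therefore so does $z$. ∎

**Network Modules.** The network has the following parts, with $O(n)$ neurons in total.

- *Units.* There are $52$ units. We write $k_{i,g}$, $o_{i,g}$ and $d_i(g)$ for the objects of unit $i$.
- *Display.* For each $u\in U$ there is a display neuron $\hat u$. For an original neuron $v$, the neuron $\hat v$ is $v$ itself, with its given initial state. Each unit has a relay from its $u_1$ to $\hat u$, with edges of weight $1$. A neuron $\sf done$ has an edge of weight $1$ from each display neuron and a self-loop of weight $n'-\frac12$.
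- *Races.* For each $e=(g,i,j)$ with $g\in\{1,2,3\}$ and $1\le i<j\le52$, there are neurons ${\sf start}_e$, ${\sf judge}_e$ and ${\sf rec}_e$. The *record* ${\sf rec}_e$ has weight $1$ from the judge and a self-loop of weight $2$. It starts idle with bias $2$, and with this bias its state is frozen.
- *Links.* Call the clocks, the neurons $o_{i,g}$, the starters, the judges and $\sf done$ the *ports*. There are $O(1)$ ports. From each port to each other clock, starter or judge we add two *links*. A link is a neuron with an edge of weight $1$ to its target. When *opened* (unmuted), one of the two copies its source and the other negates it.

Each link has a fixed total latency of at most $2L$. Unless stated otherwise, a port with one open incoming link is given bias $1$.

**The Tournament.** We run the races one after another. Race $e=(g,i,j)$ takes four steps.

1. Mute all of the above neurons, except the records.
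2. Put units $i$ and $j$ in probing mode $g$. Open the copying links from ${\sf start}_e$ to $k_{i,g}$ and to $k_{j,g}$. Open the copying link from $o_{i,g}$ and the negating link from $o_{j,g}$ to ${\sf judge}_e$. Give the judge bias $2$ and ${\sf rec}_e$ bias $1$.
3. Force ${\sf start}_e$.
4. Restore the bias of ${\sf rec}_e$ to $2$.

Step 1 clears the spikes of the previous race. In step 2 only the negating link starts to fire, and this is not enough to activate the judge.

Let $\Delta_e(i)\le7L$ be $d_i(g)$ plus the latencies of the two links used by unit $i$, and define $\Delta_e(j)$ in the same way. Suppose that the starter begins to fire in round $\tau$. By Claim 4, the first input of the judge turns on in round $\tau+\Delta_e(i)$, and the second turns off in round $\tau+\Delta_e(j)$. So the record is set iff $\Delta_e(i)<\Delta_e(j)$. After step 4 it never changes.

Declare $i$ the winner if the record is set, and $j$ otherwise. If unit $X$ wins race $e$ against unit $Y$, then
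$$d_X(g)\le\Delta_e(X)\le\Delta_e(Y)\le7L.\tag{3}$$
We call the route from ${\sf start}_e$ through $Y$ to ${\sf judge}_e$, *with the same two links*, the *delay line* of this race.

**Claim 5.** *There are a unit $X$ and nine distinct other units, three for each $g$, such that $X$ defeated each of them in the corresponding mode $g$.*

*Proof.* For a fixed $g$, at most $17$ units win fewer than $9$ races. Indeed, any $18$ units run $153>18\cdot8$ races among themselves. Since $52>3\cdot17$, some unit wins at least $9$ races in each mode. Choose the nine opponents greedily. ∎

For each outcome of the tournament, fix such a choice. From now on, $k_g$ and $D$ refer to $X$.

**The Ring.** Form three *sections*. Each is a series of three of the nine delay lines, one for each mode, joined by links. Using links again, place the sections

- from $\sf done$ to $k_3$,
- from $k_3$ to $k_2$, and
- from $k_2$ to $k_1$.

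Choose the last link of each section so that the section as a whole negates its input. A section consists of three delay lines and four further links. By (2) and (3), its total delay is between $D$ and $29L$. The ring is closed by the paths from $k_1$ through layer $1$ of $X$ and the display to $\sf done$.

Four last steps, which depend on the records, start the ring.

1. Mute all neurons of the four modules, except the records.
2. Set up the three sections, but keep $k_1$ muted. In $X$, unmute the readers and force those $u_3$ with $u[0]=1$. Give bias $1$ to the relays of $X$ and to the display neurons, and bias $n'$ to $\sf done$.
3. Put $X$ in computing mode.
4. Give $k_1$ bias $1$.

The total number of steps is $q=12\binom{52}{2}+4$.

**Proof of Lemma 4.** During the second of the last four steps, layer $1$ of $X$ is muted and $\sf done$ is idle. The sections form an open path with a constant input. Claim 4 makes no assumption on the initial state of a delay line, so we can apply it to the lines in order. All sections settle within $3L+3\cdot29L=90L$ rounds, with $(k_1,k_2,k_3)=(0,0,1)$. The third step changes no state, so $X$ is loaded. In the fourth step $k_1$ starts to fire.

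We claim that from now on a single change travels around the ring. More precisely, each clock event passes once through the following section and causes the next event of the schedule, between $D$ and $33L$ rounds later.

Assume this up to some event. Until another clock changes, the execution agrees with the one in which the clocks are frozen after this event. Lemma 3 applies to that finite schedule.

Suppose first that the event is the $p$-th $k_1\uparrow$. Exactly the $n'$ literals that are true in round $p$ turn on in layer $1$, and then in the display. No spikes of an earlier pulse remain on these paths, since $\sf done$ turned off only after they had all arrived. So $\sf done$ turns on when the last of the $n'$ signals arrives. If the event is $k_1\downarrow$, the same $n'$ signals turn off, and $\sf done$ turns off when the last of them ends. In both cases $\sf done$ changes exactly once, within $4L$ rounds. An event at $k_2$ or $k_3$ enters its section directly.

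Each delay line of this section has already emitted its previous change. Hence successive changes at its clock are at least its probing delay apart, and Claim 4 applies. The change crosses the section in between $D$ and $29L$ rounds. Meanwhile the other two sections have constant inputs and outputs. Since the sections negate, the resulting event is the next one in the schedule. This proves the claim.

Let $t_p$ be the round in which $\sf done$ turns off for the $p$-th time. Original neurons do not fire between round $1$ and the start of the ring. By Lemma 3, the $p$-th pulse of $k_1$ makes $v$ fire iff $v[p]=1$. These spikes come after the $p$-th $k_1\uparrow$, which is later than $t_{p-1}$, and they end before $t_p$. So the execution is similar. The bound on the gaps between events gives $t_1\le\omega_q+O(L)$ and $t_p-t_{p-1}=O(L)$ for $p\geq 2$. ∎

**Proof of Theorem 3(2).** Take a chain of copying neurons with $100qL$ edges, whose head fires in every round from $0$ on. The neurons at distances $100iL$ from the head, for $1\le i\le q$, are wake-up neurons with $\omega_q\le100qL^2$. Apply Lemma 4. ∎

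## 4 Randomized Constructions of Synchronizers

### 4.1 Random Wake-Up Neurons

We replace the chain by populations of spiking neurons, following the idea of the basic randomized timer in [HP19].

**Proof of Theorem 4(1).** Let $\gamma=(R/L)^{1/(3q+1)}$, and take $c_0$ large enough that $\gamma\ge200$.

For each $i\le q$, take $M$ initially idle spiking neurons with no incoming edges. Choose their bias so that each fires with probability $1/(L\gamma^{3i-1})$ per round. Each one feeds a threshold gate that, through a self-loop, fires forever once it has received a spike. The neuron $s_i$ fires when it hears more than half of these $M$ gates.

Call a spiking neuron of population $i$ *punctual* if its first spike lies in $(L\gamma^{3i-2},L\gamma^{3i}]$. It is early with probability at most $1/\gamma$, by the union bound. It is late with probability at most $1/\gamma$, by Markov's inequality. So the probability that at least half of the population is not punctual is at most
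$$2^M(2/\gamma)^{M/2}=(8/\gamma)^{M/2}.$$
This is at most $\delta/q$ for some $M=O(1+\log(1/\delta)/\log\gamma)$.

With probability at least $1-\delta$, every population therefore has a punctual majority. In that case
$$L\gamma^{3i-2}<\omega_i\le L\gamma^{3i}+2L\qquad\text{for all }i,$$
so the $s_i$ are wake-up neurons. Lemma 4 gives a similar execution with $t_1\le L\gamma^{3q}+O(L)\le R$, for large enough $c_0$. Later random spikes have no effect on the $s_i$, so the execution remains correct forever. ∎

### 4.2 A Matching Lower Bound for $R\ge c_0L^2$

**Proof of Theorem 4(2).** Consider a simulation of $\mathcal N^*$, padded with isolated neurons, that has $N<L$ non-input neurons. Put $\eta=1/(4NR)$. Call a spike *unlikely* if its probability given the past was less than $\eta$.

With $x$ idle and $\ell\equiv1$, the output $y$ fires by round $R$ with probability at least $1/2$. An unlikely spike occurs by then with probability at most $NR\eta=1/4$. So we can fix an execution of $R$ rounds in which $y$ fires and no spike is unlikely.

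We adapt the proof of Lemma 1. A neuron that fires initially has no parents and has depth $0$. For any other neuron $v$ that fires, let $P(v)$ be the set of *excitatory* neurons whose spikes arrive in the round of its first spike. Let $h(v)=1+\max_{u\in P(v)}h(u)\le N$, where an empty maximum is $0$.

By monotonicity, $v$ fires with probability at least $\eta$ whenever it hears all of $P(v)$ and receives no inhibition. Set $\ell(u,v)=h(v)-h(u)$ for $u\in P(v)$, and give latency $L$ to all other edges except self-loops. Now let $x$ fire. Before round $L$, no spike of $x$ or of an inhibitory neuron reaches another neuron.

Consider $y$ and its ancestors under the parent relation, in order of depth. Condition on any history in which all ancestors $u$ of smaller depth fired in their rounds $h(u)$. Ancestors are excitatory, so their self-loops do no harm. Hence each ancestor $v$ of the current depth fires in round $h(v)$ with probability at least $\eta$, independently of the others. The same holds for $y$, unless it has already fired.

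So $y$ fires with probability at least $\eta^N$, although $x$ is firing. This gives $\delta\ge(4NR)^{-N}\ge(4R^2)^{-N}$, and thus $N=\Omega(\log(1/\delta)/\log R)$. The bound $\Omega(n)$ is immediate from Definition 1.

Finally, let $R\ge c_0L^2$. Then $\log(R/L)\ge\frac12\log R$. For large enough $c_0$, the synchronizer of Theorem 3(2) also finishes its first phase by round $R$. The smaller of the two constructions matches the lower bound. ∎

When $R=\Theta(L)$, the two parts of Theorem 4 do not match in general, and the optimal dependence on $\delta$ remains open.
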